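# Coding Invariance in Quasi-Symmetric Graphical Models: a Characterization and Lower Bounds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A quasi-symmetric graphical log-linear model may change when sum-to-zero constraints are replaced by reference-level coding. We characterize the coloured graphs for which it does not, answering a question of Gottard, Marchetti and Agresti. Two-factor models are always invariant, and three lower bounds limit any extension of this fact. First, for $d=6,11,16,\dots$ binary variables, three-factor interactions can make the deviances for $n$ observations differ by $2n(d-1)\log 2$, the largest amount possible. Second, agreement up to interaction order $\log_2 d+2$ implies agreement at every order, but for $d\ge32$ the first disagreement can occur at an order of at least $\log_2d-\log_2\log_2d$. Third, invariance can be decided from the graph in time $d^{O(\log d)}$, and under the exponential time hypothesis this is optimal up to the constant in the exponent.

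Key words: coloured graph, deviance, graphical models, hyper-regular graph, parameter coding, quasi-symmetry

## 1. Introduction

The parameters of a log-linear model are usually identified either by making them sum to zero or by setting them to zero at a reference category. The two sets of parameters are related by a Kronecker product of small matrices (Wermuth & Cox, 1992). For hierarchical models, the choice has no effect on the fitted table.

Equality constraints between interactions change this. In the quasi-symmetric (QS) graphical models of Gottard *et al.* (2011), such constraints are represented by colours on the edges of a conditional independence graph. Section 2.4 of that article exhibits two models whose fit depends on the coding, and asks for the class of models for which the two codings have identical fit. It also suggests that this class includes the models without interactions of three or more factors.

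The artificial data in Table 1 show what is at stake. There are six binary items. The graph has a triangle on nodes 1, 2, 3 and the further edges 14, 15, 16, all of one colour. Under either coding the model has nine parameters, counting the intercept. With a reference category it reproduces the data in the limit. With sum-to-zero constraints it fits the uniform distribution.

Table 1. *Two fits of the same coloured graph to 100 artificial observations. The reference-level fit is a limit of distributions in the model*

| Responses to items 1–6 | Observed | Reference-level | Sum-to-zero |
|---|---|---|---|
| Yes, yes, yes, no, no, no | 50 | 50 | 1.5625 |
| No, no, no, yes, yes, yes | 50 | 50 | 1.5625 |
| Each of the other 62 patterns | 0 | 0 | 1.5625 |
| Deviance | | 0 | 693.1 |

Several questions follow. Which graphs are free of this effect? How large can it be? Is it enough to inspect interactions of low order, or some other easily computed feature of the graph?

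In this article, we answer the first question for all coloured graphs and all numbers of categories. Apart from two small exceptions, a colour must never share a triangle with an edge outside its class, and the number of common neighbours of a complete set of that colour must depend only on its size. We confirm the suggestion about two-factor models, and then give constructions that limit any improvement of it. For binary variables, the largest possible difference in deviance occurs already with three-factor interactions on a decomposable graph. On $d$ variables, the dependence on coding can be delayed until order $(1-o(1))\log_2d$, but not beyond $\log_2d+2$. Finally, under the exponential time hypothesis (ETH), no criterion for invariance can be checked in time $d^{o(\log d)}$.

There are related invariance results in other settings. Peixoto (1990) studied polynomial regression models under changes of origin and scale. For coloured Gaussian models, a regularity condition determines when equalities among concentrations and among partial correlations define the same model (Højsgaard & Lauritzen, 2008; see also Gehrmann, 2011). The condition found here is essentially that defining the highly regular, or hyper-regular, graphs of Conder *et al.* (2020) and Friedgut & Iluz (2020), whose concern is the construction of expanders. Fischer *et al.* (2025) studied the hardness of clique detection under regularity of degrees, whereas we need regularity on complete sets of every size. We know of no earlier answer to the coding question, and of no earlier version of the bounds in section 5 for hyper-regular graphs.

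Section 2 defines the models and describes a change of coding. Section 3 gives the characterization. Section 4 treats the size of the discrepancy, and section 5 its order and the cost of detecting it. Section 6 notes what remains open. The appendix states the standard facts that we use.

## 2. QS graphical models under a general coding

### 2.1. Codings and models

For $v\in V=\{1,\dots,d\}$, let $X_v$ take values in $[r_v]=\{1,\dots,r_v\}$, where $r_v\ge2$, and put $\mathcal I=\prod_v[r_v]$. A *coloured graph* $G$ on $V$ has its edges partitioned into a black class $E_0$ and colour classes $E_1,E_2,\dots$. Black does not count as a colour. All variables incident with edges of one colour have the same categories.

Adjacency, triangles and complete sets refer to the *skeleton*, in which colours are ignored. A complete set with at least two nodes *has colour* $c$ if all its edges belong to $E_c$. We write $\mathrm{cn}(a)$ for the set of nodes adjacent to every node of $a$.

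**Definition 1.** *A coding is a family $\pi=(\pi_v)$ of probability vectors on the sets $[r_v]$, with $\pi_v=\pi_w$ whenever $v$ and $w$ are incident with edges of the same colour. An array $\lambda^a(\imath_a)$ is $\pi$-centred if $\sum_{i_v}\pi_v(i_v)\lambda^a(\imath_a)=0$ for every $v\in a$.*

Uniform vectors give sum-to-zero coding, and point masses give reference-level coding. Every positive distribution has a unique expansion $\log p(\imath)=\sum_{a\subseteq V}\lambda^a(\imath_a)$ in $\pi$-centred arrays.

**Definition 2.** *For $m\ge2$, the model $\mathcal M^\pi_m(G)$ consists of the positive distributions whose $\pi$-centred interactions satisfy the following conditions:*

(i) *$\lambda^a=0$ unless $a$ is complete and $|a|\le m$;*

(ii) *$\lambda^a$ is symmetric in $i_v$ and $i_w$ for every coloured edge $vw$ within $a$;*

(iii) *$\lambda^a=\lambda^b$ whenever $a$ and $b$ have the same size and the same colour.*

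The arrays in (iii) are fully symmetric by (ii), so their equality does not depend on an ordering of the nodes. When the restriction $|a|\le m$ is dropped, we write $\mathcal M^\pi(G)$. With sum-to-zero coding, this is the model in definition 1 of Gottard *et al.* (2011).

Throughout, $\pi$ and $\pi'$ are codings with $\pi_v\ne\pi'_v$ for every $v$. This covers the comparison of sum-to-zero coding with any reference-level coding. It also covers a change of reference category for all variables. We say that $G$ is *invariant at order* $m$ if $\mathcal M_m^\pi(G)=\mathcal M_m^{\pi'}(G)$, and *invariant* if $\mathcal M^\pi(G)=\mathcal M^{\pi'}(G)$.

Equality of two models is equivalent to identical fit for all tables of positive counts. Indeed, the maximum likelihood (ML) estimate is a continuous function of positive observed proportions, and equals them exactly when they belong to the model. If $p$ belongs to only one of the models, the fits differ at $p$, and therefore at nearby rational proportions.

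### 2.2. Change of coding

Let $W_v$ be the space of functions on $[r_v]$ modulo constants. Put $W^a=\bigotimes_{v\in a}W_v$, with $W^\emptyset=\mathbb R$, and $W=\bigoplus_{a\subseteq V}W^a$. For one variable, the map sending a function to its $\pi_v$-mean and its class in $W_v$ is an isomorphism onto $\mathbb R\oplus W_v$. The tensor product of these maps is an isomorphism
$$\Phi_\pi:\mathbb R^{\mathcal I}\to W,$$
and the $a$-component of $\Phi_\pi\log p$ is the class of $\lambda^a$. We use the same symbol for an array and its class.

Each class contains exactly one $\pi$-centred array. By definition 1, the transpositions and identifications in definition 2 take centred arrays to centred arrays. Conditions (i)–(iii) therefore define a subspace $\Theta_m\subseteq W$ that does not depend on $\pi$, and
$$p\in\mathcal M_m^\pi(G)\quad\Longleftrightarrow\quad\Phi_\pi\log p\in\Theta_m.$$

The vector $\delta_v=\pi_v'-\pi_v$ sums to zero, so it defines a non-zero linear functional on $W_v$. For $v\in a$, let $D_v$ map $W^a$ to $W^{a\setminus\{v\}}$ by applying $\delta_v$ to the factor $W_v$. For $v\notin a$, let $D_v$ vanish on $W^a$. Put $D=\sum_vD_v$.

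**Lemma 1.** *The graph $G$ is invariant at order $m$ if and only if, for every $\lambda\in\Theta_m$, the terms*
$$(D\lambda)^a=\sum_{v\in\mathrm{cn}(a)}D_v\lambda^{a\cup\{v\}}\tag{1}$$
*satisfy definition 2(iii).*

*Proof.* For one variable, changing the coding leaves the class of a function unchanged and adds $\delta_v$ of that class to its mean. The operators $D_v$ commute and have square zero, so taking tensor products gives
$$\Phi_{\pi'}\Phi_\pi^{-1}=\prod_v(\mathrm{Id}+D_v)=\exp D.$$
The spaces $\Phi_\pi^{-1}\Theta_m$ and $\Phi_{\pi'}^{-1}\Theta_m$ contain the constants, so they are equal exactly when the models are equal. Hence invariance means that $\exp D$ preserves $\Theta_m$. As $D$ is nilpotent, each of $D$ and $\exp D$ is a polynomial in the other. Thus invariance is equivalent to $D\Theta_m\subseteq\Theta_m$.

For $\lambda\in\Theta_m$, formula (1) follows from definition 2(i). If $a$ is incomplete or $|a|\ge m$, every summand vanishes. Every summand is also symmetric in the ends of any coloured edge within $a$. So $D\lambda$ always satisfies (i) and (ii), and only (iii) is in question. ∎

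## 3. Invariant QS graphical models

### 3.1. A graphical characterization

**Definition 3.** *A colour class is closed if every triangle with an edge in the class has all three edges in it. It is regular at size $s$ if $|\mathrm{cn}(a)|$ is the same for all complete sets $a$ of that colour and of size $s$.*

**Proposition 1.** *Every coloured graph is invariant at order 2. For $m\ge3$, a coloured graph is invariant at order $m$ if and only if each colour class satisfies one of the following conditions:*

(a) *it consists of a single edge;*

(b) *it consists of two sides of a triangle, neither of which lies in another triangle;*

(c) *it is closed, and regular at sizes $2,\dots,m-1$.*

*In particular, $G$ is invariant if and only if each colour class satisfies* (a) *or* (b), *or is closed and regular at every size $s\ge2$.*

*Proof.* If $m=2$, then (1) vanishes whenever $|a|\ge2$, and lemma 1 applies. Let $m\ge3$ and fix a colour $c$. The functional $\delta_v$ has a common value $\delta$ at the nodes incident with this colour.

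Sufficiency: In case (a), there is no equality to check. In case (b), write $E_c=\{uv,uw\}$ and $t=\{u,v,w\}$. The term $\lambda^t$ is symmetric under two different transpositions, and so is fully symmetric. Hence
$$(D\lambda)^{uv}=D_w\lambda^t=D_v\lambda^t=(D\lambda)^{uw}.$$
In case (c), let $a$ have colour $c$ and size $s$. If $s\ge m$, then $(D\lambda)^a=0$. Otherwise, closedness shows that $a\cup\{v\}$ has colour $c$ for every $v\in\mathrm{cn}(a)$. All sets of this size and colour carry the same symmetric term $\theta$. Thus (1) is $|\mathrm{cn}(a)|$ times the contraction of $\theta$ with $\delta$, which does not depend on $a$.

Necessity: Choose $z_v\in W_v$ with $\delta_v(z_v)=1$, making the same choice at nodes with the same $\delta_v$. Put $z^a=\bigotimes_{v\in a}z_v$, which is non-zero. We may assume that $|E_c|\ge2$.

Suppose that $E_c$ is not closed. Then some triangle $t$ has an edge in $E_c$ and an edge outside it, so definition 2(iii) places no constraint on $\lambda^t$. Setting $\lambda^t=z^t$ and all other terms to zero gives an element of $\Theta_m$. For an edge $e$, the term $(D\lambda)^e$ is non-zero exactly when $e$ is a side of $t$. By lemma 1, every edge of $E_c$ is a side of $t$, so $E_c$ consists of exactly two sides. The same argument applies to any triangle containing either of them. That triangle must contain both, and therefore equals $t$. This is (b).

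Suppose that $E_c$ is closed, and let $2\le s\le m-1$. Set $\lambda^b=z^b$ for all sets $b$ of colour $c$ and size $s+1$, and set all other terms to zero. Then $\lambda\in\Theta_m$, and $(D\lambda)^a=|\mathrm{cn}(a)|\,z^a$ for every $a$ of colour $c$ and size $s$. Lemma 1 gives (c). ∎

The conditions involve neither the numbers of categories nor the particular pair of codings. Consequently, the reference-level model agrees with the sum-to-zero model exactly when it is unaffected by changing the reference category of every variable.

*Example 1.* The two models discussed in section 2.4 of Gottard *et al.* (2011) have one colour and generators [123][34] and [123][234]. Both fail regularity at size 2. Models 2 and C in their data analyses have a triangle of one colour and a pendant black edge, and are invariant by (c). Model B is invariant by (a). If gender were joined by black edges to two of the policy items in model C, the colour class would cease to be closed and invariance would be lost.

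### 3.2. Decomposable skeletons

For decomposable graphs, condition (c) takes a simple form. Blocks are defined in the appendix.

**Proposition 2.** *Suppose that the skeleton of $G$ is triangulated and $m\ge3$. A colour class satisfies* (c) *if and only if it is the edge set of a union of complete blocks of equal size.*

*Proof.* Every triangle lies within a block. A union of complete blocks of size $t$ is therefore closed, and its complete sets of size $s\ge2$ have $t-s$ common neighbours.

For the converse, call two edges *linked* if they are joined by a sequence of edges in which consecutive members lie in a common triangle. All edges of a cycle are linked. This follows by induction, because a chord divides a cycle of length at least four into two shorter cycles. Hence all edges of a block are linked, and a closed class is a union of blocks.

Take one of these blocks and a simplicial node $v$ of it. Let $K$ consist of $v$ and its neighbours in the block. An edge of $K$ at $v$ lies in exactly $|K|-2$ triangles. By regularity at size 2, so does every edge of the class. Thus every triangle with an edge in $K$ lies within $K$. As all edges of the block are linked, the block equals $K$, and its size is determined by the common number of triangles. ∎

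## 4. The size of the discrepancy

We next show that invariance at order 2 has no approximate counterpart at order 3. For a table with total $n$ and observed proportions $\bar p$, define the deviance by
$$\mathrm{dev}^\pi=2n\inf_{p\in\mathcal M^\pi(G)}\sum_\imath\bar p(\imath)\log\frac{\bar p(\imath)}{p(\imath)}.$$

**Proposition 3.** *Let all variables be binary.*

(i) *For every coloured graph, coding and table, $0\le\mathrm{dev}^\pi\le2n(d-1)\log2$.*

(ii) *For each $d=5t+1$ with $t\ge1$, there is a connected triangulated graph, with one colour and no complete set of size four, that has the following property. For every even $n$, some table has deviance $2n(d-1)\log2$ under sum-to-zero coding and deviance zero under either reference-level coding.*

(iii) *For the same graph and either choice of reference category, there are tables with all counts positive for which the reference-level deviance is zero and the sum-to-zero deviance divided by $2n$ is arbitrarily close to $(d-1)\log2$.*

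*Proof.* (i) Every model contains the model of mutual independence. With $\mathrm{Ent}$ denoting entropy under $\bar p$,
$$\frac{\mathrm{dev}^\pi}{2n}\le\sum_v\mathrm{Ent}(X_v)-\mathrm{Ent}(X_1,\dots,X_d)\le\sum_{v\ge2}\mathrm{Ent}(X_v)\le(d-1)\log2.$$

(ii) Take $t$ triangles and $3t$ further edges that share one central node and are otherwise disjoint. Give all edges the same colour, and label the categories by $\sigma_v=\pm1$. Let $\sigma^*$ equal $1$ on the $2t+1$ nodes of the triangles and $-1$ on the $3t$ leaves. Put $n/2$ observations at each of $\sigma^*$ and $-\sigma^*$.

The sum-to-zero model has sufficient statistics
$$\sigma_v\ \ (v\in V),\qquad\sum_{\text{edges }uv}\sigma_u\sigma_v,\qquad\sum_{\text{triangles }uvw}\sigma_u\sigma_v\sigma_w.\tag{2}$$
The statistics of odd degree have observed mean zero by symmetry, and the edge statistic equals $3t-3t=0$. These are also their means under the uniform distribution, which is therefore the ML estimate. The deviance is $2n(d-1)\log2$.

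The reference-level model has the statistics (2) with $\sigma_v$ replaced by the indicator $x_v$ of the non-reference category. Together with the constants, they span a space containing
$$f=\sum_{\text{triangles }uvw}(6x_ux_vx_w-x_ux_v-x_ux_w-x_vx_w-x_u-x_v-x_w)+\sum_{\text{pendant edges }uv}\Big(\frac{x_u+x_v-1}{2}-x_ux_v\Big),$$
since every edge has coefficient $-1$ and every triangle has coefficient 6. A triangle contributes $0,-1,-3$ or $0$ according as $0,1,2$ or $3$ of its indicators equal one. A pendant edge contributes $0$ if its ends differ and $-1/2$ otherwise. Thus $f\le0$, with equality exactly at the two observed cells. The distributions $p_L\propto L^{2f}$ belong to the model and converge to $\bar p$ as $L\to\infty$, so the deviance is zero.

(iii) For integer $L$, the distribution $p_L$ is positive and rational. A multiple of it is a table of counts with reference-level deviance zero. As $L\to\infty$, the means of (2) under $p_L$ tend to zero, an interior point of the mean-value space. The sum-to-zero fit therefore tends to the uniform distribution, and its divergence from $p_L$ tends to $(d-1)\log2$. ∎

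Table 1 is the case $t=1$.

## 5. Dependence on coding at high orders

The *critical order* of $G$ is the smallest $m$ at which $G$ is not invariant, and is infinite if there is no such $m$. By proposition 1, invariance fails at every order from the critical one onwards. For triangulated skeletons, proposition 2 shows that the critical order is 3 or infinite. Other graphs behave differently.

The graphs constructed in this section have all edges of one colour. Such a graph is invariant at order $m$ exactly when it is regular at sizes $2,\dots,m-1$. It can be made connected by choosing one node in each component and identifying these nodes. This operation, which we call *joining*, changes neither the complete sets of size at least two nor their numbers of common neighbours.

*Example 2.* Join a complete graph on four nodes to an octahedron. Every edge lies in two triangles. A triangle has one common neighbour in the first graph and none in the second. The result has nine nodes and critical order 4.

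### 5.1. Parity graphs

Our examples use the parity equations of Tseitin (1968). Their local solutions were used by Cai *et al.* (1992) to construct graphs that are hard to distinguish. We place these equations over an auxiliary graph.

Let $k\ge3$, and let $H$ be a graph with parts $U_1,\dots,U_k$ and no edge within a part. Call $H$ *$q$-balanced* if every complete set of size $s$, for $0\le s\le k-1$, has exactly $q^{k-1-s}$ common neighbours in each part that it does not meet. Let $\varphi$ assign an element of the two-element field $\mathbb F_2$ to each node, and write $\varphi(K)=\sum_{u\in K}\varphi(u)$.

**Definition 4.** *The parity graph $P(H,\varphi)$ has as nodes the pairs $(u,y)$ with*
$$u\in U_i\text{ for some }i,\qquad y=(y_j)_{j\ne i}\in\mathbb F_2^{k-1},\qquad\sum_{j\ne i}y_j=\varphi(u).\tag{3}$$
*Nodes $(u,y)$ and $(u',y')$, with $u\in U_i$ and $u'\in U_j$, are adjacent if $u$ and $u'$ are adjacent in $H$ and $y_j=y'_i$.*

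**Lemma 2.** *Let $H$ be $q$-balanced and $P=P(H,\varphi)$.*

(i) *$P$ has $kq^{k-1}2^{k-2}$ nodes. A complete set of size $s\le k-2$ has $(k-s)q^{k-1-s}2^{k-2-s}$ common neighbours. A complete set of size $k$ has none.*

(ii) *The first components of a complete set of size $k-1$ in $P$ extend to a unique complete set $K$ of size $k$ in $H$. The set in $P$ has one common neighbour if $\varphi(K)=0$, and none otherwise. Every complete set $K$ of size $k$ in $H$ arises in this way.*

*Proof.* (i) A common neighbour $(u,y)$ lies over one of the $k-s$ unused parts. For each of these, there are $q^{k-1-s}$ choices of $u$. Adjacency prescribes $s$ entries of $y$. The remaining $k-1-s\ge1$ entries satisfy one parity equation, which leaves $2^{k-2-s}$ choices. The case $s=0$ counts the nodes. For a set of size $k$, there is no unused part.

(ii) Write the set as $\{(u_j,y^{(j)}):j\ne i\}$. By balance, the $u_j$ have exactly one common neighbour $u_i$. The only candidate for a common neighbour in $P$ is $(u_i,y)$ with $y_j=y_i^{(j)}$. Add the equations (3) for the given nodes. The entries $y_l^{(j)}=y_j^{(l)}$ with $j,l\ne i$ cancel in pairs, leaving
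$$\sum_{j\ne i}y_j=\sum_{j\ne i}\varphi(u_j).$$
The candidate therefore satisfies (3) exactly when $\varphi(K)=0$.

Finally, given $K=\{u_1,\dots,u_k\}$ with $u_j\in U_j$, put $y_k^{(j)}=\varphi(u_j)$ for $j<k$ and set the other entries of $y^{(j)}$ to zero. The nodes $(u_j,y^{(j)})$, $j<k$, form a complete set that gives rise to $K$. ∎

### 5.2. The largest critical order

**Proposition 4.** *Let $m\ge3$.*

(i) *A coloured graph of critical order $m$ has at least $2^{m-2}$ nodes.*

(ii) *There is a connected graph with one colour, critical order $m$ and at most $m2^{m-1}$ nodes.*

*Consequently, for $d\ge32$, the largest finite critical order on $d$ nodes lies between $\log_2d-\log_2\log_2d$ and $\log_2d+2$.*

*Proof.* (i) We adapt the argument for the support of a null design (Frankl & Pach, 1983). The case $m=3$ is immediate. Let $m\ge4$ and $s=m-1$. By proposition 1, some colour class is regular at sizes $2,\dots,s-1$ and has complete sets $a=\{u_1,\dots,u_s\}$ and $a'=\{u'_1,\dots,u'_s\}$ with
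$$\varepsilon=|\mathrm{cn}(a)|-|\mathrm{cn}(a')|>0.$$
For $T\subseteq[s]$, let $F(T)$ count the nodes $v\in V$ that are adjacent to $u_j$ for precisely the indices $j\in T$. Define $F'(T)$ in the same way from $a'$. The sum $\sum_{T\supseteq R}F(T)$ is the number of common neighbours of $\{u_j:j\in R\}$. Therefore
$$\sum_{T\supseteq R}\{F(T)-F'(T)\}=\begin{cases}0,&2\le|R|<s,\\ \varepsilon,&R=[s].\end{cases}$$
Möbius inversion over the supersets of $T$ gives
$$F(T)-F'(T)=(-1)^{s-|T|}\varepsilon\qquad\text{for }|T|\ge2.$$
Thus $F(T)\ge1$ whenever $|T|\ge2$ and $s-|T|$ is even. There are at least $2^{s-1}-s$ such sets. None of them accounts for the $s$ nodes of $a$, each of which has $|T|=s-1$. Hence $d\ge2^{s-1}=2^{m-2}$.

(ii) Let $H$ be the complete graph on $m$ nodes, with one node in each part. It is 1-balanced. Let $\varphi_0$ be identically zero, and let $\varphi_1$ be the indicator of one node. By lemma 2, both parity graphs have $m2^{m-2}$ nodes, and their numbers of common neighbours agree at each size up to $m-2$. Both contain complete sets of size $m-1$. These have one common neighbour in $P(H,\varphi_0)$ and none in $P(H,\varphi_1)$. Their disjoint union, joined and given one colour, has critical order $m$.

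For the last assertion, take $m=\lceil\log_2d-\log_2\log_2d\rceil$. For $d\ge32$, we have $3\le m\le\log_2d$ and $m2^{m-1}\le d$. Add isolated nodes to the graph in (ii). The upper bound is (i). ∎

### 5.3. The cost of checking invariance

Proposition 4 shows that only complete sets of logarithmic size need be examined. To show that this search is essentially optimal, we use lemma 2, by which $P(H,\varphi)$ is regular at all sizes exactly when $\varphi(K)$ is constant. We therefore seek a balanced graph in which the sum $\varphi(K)$ equals a product of $k$ prescribed conditions.

The recursion below is the device of van Dam (2013) and Barrett & Pironio (2005) for distributing a product over several parties by means of non-local boxes. It is useful here because it uses only one extra bit for each ordered pair of parts and preserves balance exactly.

Fix $B\ge1$. An *array* is a family of words $x_{ij}=x_{ji}\in\{0,1\}^B$, for distinct $i,j\in[k]$. For each $i$, let $g_i$ be a function of the row $(x_{ij})_{j\ne i}$ with values in $\{0,1\}$. The *value* of the array is the product of the $g_i$ over its $k$ rows.

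**Lemma 3.** *There are a $2^{B+1}$-balanced graph $H$ with $k$ parts and a function $\varphi$ such that the values of $\varphi(K)$, over complete sets $K$ of size $k$, are exactly the values taken by arrays.*

*Proof.* A node of $U_i$ is a triple $u=(i,x,\alpha)$, where $x=(x_j)_{j\ne i}$ is a row of words and $\alpha=(\alpha_j)_{j\ne i}\in\mathbb F_2^{k-1}$. Put $g(u)=g_i(x)$, and for $i\le l\le k$ define
$$w_l(u)=\begin{cases}g(u),&l=i=1,\\ \sum_{j<i}\alpha_j,&l=i>1,\\ \alpha_l,&l>i.\end{cases}$$
For $i<j$, make $u=(i,x,\alpha)$ adjacent to $u'=(j,x',\alpha')$ when
$$x_j=x'_i\qquad\text{and}\qquad\alpha_j+\alpha'_i=w_{j-1}(u)\,g(u').\tag{4}$$
Set $\varphi=w_k$.

To prove balance, take a complete set of nodes $u_j=(j,x^{(j)},\alpha^{(j)})$, $j\in J$, with $|J|=s$. We count its common neighbours $u=(i,x,\alpha)$ for a fixed $i\notin J$. The words $x_j$ with $j\in J$ are prescribed and the others are free, giving $2^{B(k-1-s)}$ choices. Each choice fixes $g(u)$.

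Now choose the $\alpha_j$ in increasing order of $j$. For $j\notin J$, there is no restriction. For $j\in J$, equation (4) reads
$$\alpha_j=\begin{cases}\alpha_i^{(j)}+w_{i-1}(u_j)\,g(u),&j<i,\\ \alpha_i^{(j)}+w_{j-1}(u)\,g(u_j),&j>i.\end{cases}$$
The right-hand side involves only the given nodes, the row $x$ and entries $\alpha_l$ with $l<j$. So $\alpha_j$ is uniquely determined. There are thus $2^{k-1-s}$ choices of $\alpha$ for each $x$, and $H$ is $2^{B+1}$-balanced.

The rows of a complete set $K=\{u_1,\dots,u_k\}$ form an array. Conversely, the count just made shows that every array is obtained in this way, by choosing $u_1,\dots,u_k$ in turn with the required rows. Put $S_l=\sum_{i\le l}w_l(u_i)$. Then $S_1=g(u_1)$, and for $l\ge2$ equation (4) gives
$$S_l=\sum_{i<l}\big(\alpha_l^{(i)}+\alpha_i^{(l)}\big)=\sum_{i<l}w_{l-1}(u_i)\,g(u_l)=S_{l-1}\,g(u_l).$$
Hence $\varphi(K)=S_k=\prod_ig(u_i)$, the value of the array. ∎

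**Proposition 5.** *Consider the problem of deciding whether a given coloured graph on $d$ nodes is invariant.*

(i) *It can be solved in time $d^{\log_2d+O(1)}$.*

(ii) *Under ETH, there is a constant $\gamma>0$ such that no deterministic algorithm solves it in time $O(d^{\gamma\log_2d})$, even for connected graphs with all edges of one colour.*

*Both bounds also hold for deciding whether, in an uncoloured graph, the number of common neighbours of a complete set depends only on its size.*

*Proof.* (i) By proposition 4, it suffices to apply proposition 1 with $m=\lfloor\log_2d\rfloor+2$. Conditions (a) and (b) and closedness can be checked in polynomial time. Regularity requires an inspection of the sets of size at most $\log_2d+1$.

(ii) Take a formula in conjunctive normal form with $N\ge2$ variables and at least one clause. Suppose that each clause has at most three literals and each variable occurs in at most three clauses. Under ETH, there is $\eta>0$ such that satisfiability of these formulas cannot be decided in time $O(2^{\eta N})$; see the appendix.

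Put $h=\lceil\sqrt N\rceil$ and divide the variables into $h$ *groups* of at most $h$ variables. Grouping at this scale is a familiar step in quasi-polynomial lower bounds (e.g. Aaronson *et al.*, 2014). Each group meets at most $3h$ clauses.

Next distribute the clauses among $h$ *batches*, so that no batch has more than ten clauses meeting any one group. This can be done one clause at a time. For a given group, at most $3h/10$ batches already contain ten clauses meeting it. A new clause meets at most three groups, so at most $9h/10$ batches are unavailable.

Let $k=2h$ and $B=10$, and index the rows of an array by the groups and batches. For a group $i$ and a batch $j$, reserve one bit of $x_{ij}$ for each clause of the batch that meets the group. Say that the group *takes* the clause if this bit equals one. All other bits are ignored. Define the row functions as follows.

- For a group $i$, let $g_i=1$ exactly when some assignment to its variables makes a literal true in every clause that it takes.
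- For a batch $j$, let $g_j=1$ exactly when each of its clauses is taken by some group.

An array of value one yields a satisfying assignment, by combining the assignments to the groups. Conversely, a satisfying assignment yields an array of value one, by letting each group take the clauses that it satisfies. The zero array always has value zero.

Apply lemma 3 and form $P=P(H,\varphi)$. If the formula is unsatisfiable, then $\varphi(K)=0$ for every $K$, and lemma 2 shows that $P$ is regular at every size, including size one. If it is satisfiable, both values occur, and $P$ is not regular at size $k-1\ge3$. So $P$, joined and given one colour, is invariant exactly when the formula is unsatisfiable.

The number of nodes satisfies
$$d\le k\,2^{11(k-1)}\,2^{k-2}\le2^{13k}=2^{26h}.$$
Each $g_i$ can be evaluated in time $2^hN^{O(1)}$, so the graph can be constructed in time $2^{O(\sqrt N)}$. Since $h^2\le4N$, we have $d^{\gamma\log_2d}\le2^{2704\gamma N}$. An algorithm with $\gamma<\eta/2704$ would therefore contradict ETH.

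For uncoloured graphs, the upper bound follows from (i) and a check of the node degrees. The lower bound follows by using $P$ without joining. ∎

## 6. Discussion

We have determined when a coloured graph specifies a QS graphical model without reference to a coding. For two-factor models this is always so. For decomposable skeletons, it can be read from the colours and blocks. For general graphs, the regularity condition in proposition 1 cannot be confined to sets of bounded size and, under ETH, cannot be replaced by any condition checkable in polynomial time. When the condition fails, the coding should be reported as part of the model, since it can decide between a perfect fit and no detected association.

Two quantitative questions remain. The bounds $2^{m-2}$ and $m2^{m-1}$ in proposition 4 determine the exponential growth rate of the smallest graph of critical order $m$, but differ by a factor $2m$. Also, proposition 3 concerns binary variables, and we have not determined the largest difference in deviance for variables with more categories.

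## References

Aaronson, S., Impagliazzo, R. & Moshkovitz, D. (2014). AM with multiple Merlins. In *Proc. 29th IEEE Conference on Computational Complexity*, 44–55.

Barrett, J. & Pironio, S. (2005). Popescu–Rohrlich correlations as a unit of nonlocality. *Phys. Rev. Lett.* **95**, 140401.

Cai, J.-Y., Fürer, M. & Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* **12**, 389–410.

Conder, M., Lubotzky, A., Schillewaert, J. & Thilmany, F. (2020). Constructing highly regular expanders from hyperbolic Coxeter groups. arXiv:2009.08548.

Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* **25**, 71–76.

Fischer, N., Künnemann, M., Redžić, M. & Stieß, J. (2025). The role of regularity in (hyper-)clique detection and implications for optimizing Boolean CSPs. arXiv:2505.17314.

Frankl, P. & Pach, J. (1983). On the number of sets in a null $t$-design. *European J. Combin.* **4**, 21–23.

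Friedgut, E. & Iluz, Y. (2020). Hyper-regular graphs and high dimensional expanders. arXiv:2010.03829.

Gehrmann, H. (2011). Lattices of graphical Gaussian models with symmetries. *Symmetry* **3**, 653–679.

Gottard, A., Marchetti, G. M. & Agresti, A. (2011). Quasi-symmetric graphical log-linear models. *Scand. J. Statist.* **38**, 447–465.

Højsgaard, S. & Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *J. Roy. Statist. Soc. Ser. B* **70**, 1005–1027.

Impagliazzo, R. & Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.* **62**, 367–375.

Impagliazzo, R., Paturi, R. & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63**, 512–530.

Peixoto, J. L. (1990). A property of well-formulated polynomial regression models. *Amer. Statist.* **44**, 26–30.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* **8**, 85–89.

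Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In *Studies in constructive mathematics and mathematical logic, part II* (ed. A. O. Slisenko), 115–125.

van Dam, W. (2013). Implausible consequences of superstrong nonlocality. *Nat. Comput.* **12**, 9–12.

Wermuth, N. & Cox, D. R. (1992). On the relation between interactions obtained with alternative codings of discrete variables. *Methodika* **6**, 76–85.

## Appendix: graph theory and complexity

A *block* is a maximal connected subgraph without a cut node of its own. The blocks are induced subgraphs and partition the edges. Every cycle lies within a block, and any two distinct edges of a block lie on a common cycle. A graph is *triangulated*, or decomposable, if every cycle of length at least four has a chord. Induced subgraphs inherit this property. A node is *simplicial* if its neighbours form a complete set, and every non-empty triangulated graph has such a node (Dirac, 1961).

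ETH is the unproved assertion that, for some $\epsilon>0$, no deterministic algorithm decides satisfiability of formulas with $N$ variables and at most three literals per clause in time $O(2^{\epsilon N})$ (Impagliazzo & Paturi, 2001). By the sparsification lemma of Impagliazzo *et al.* (2001), it implies the same assertion, with another constant, when $N$ is replaced by the number of clauses.

Following Tovey (1984), replace each occurrence of a variable by a new variable, and force the copies to agree through a cycle of two-literal implications. This preserves satisfiability. Each new variable occurs in at most three clauses, and the number of variables is at most three times the original number of clauses. This gives the form of the hypothesis used in proposition 5.
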